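# ONE TRANSLATION SUFFICES: A SHORT PROOF OF THE SEPARATION FOR UNANCHORED CONSOLIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that writes classes into a linear head in separately fitted batches, and never revises a batch, has no finite competitive ratio. This is the main theorem of *Revisability Buys Geometry-Independence* (Anonymous, 2026). We give a short, self-contained proof of the whole statement: both deterministic bounds, the randomized bound, the exact and unattained excess floor, and the failure of additive relaxations. The proof solves one binary logistic regression and then couples two classes by a translation. Under the coupling, the two error events cover the sample space and overlap in a slab. This one fact gives the floor, its strictness and its sharpness, for all biases at once.

## 1 INTRODUCTION

A continual learner can serve a class from memory at a rent per query, or pay once to write it into its weights. The cheapest write is *unanchored*: it fits a batch of new classes against one another and leaves the older rows alone. Anonymous (2026, Theorem 4), henceforth *the source*, proves that no policy restricted to such writes is competitive. Its adversary queries a class $v$ until renting is too expensive, and then floods a new class $k$ that the frozen row of $v$ cannot be told apart from.

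The work lies in showing that the pair $(v,k)$ is classified no better than chance. The source gets there through a general theory. It describes all multiclass population optima, selects a gauge, computes both one-sided errors of an arbitrary cross-batch pair, splits the mismatch into scalar and vector parts, and confines the batch anchors to convex hulls.

The theorem can be proved without that theory. Class $v$ is class $k$ translated by a vector $\delta$, and *this translation leaves the score of $v$ unchanged while raising the score of $k$*. So if the head correctly prefers $k$ at a point $x$, it wrongly prefers $k$ at $x+\delta$. At least one of the two points is always misclassified.

**The model.** Class $i$ has law $N(\mu_i,I)$ on $\mathbb R^d$, $d\ge2$, with density $\varphi_i$. A written class has an affine score $h_i(x)=a_i^\top x+b_i$, and we call $a_i$ its slope. The head prefers $i$ to $j$ on $H=\{h_i\ge h_j\}$. With $\Phi$ the standard normal distribution function, the pair's balanced error and aligned error are

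$$
e_{\rm bal}(i,j)=\tfrac12\int_H\varphi_j+\tfrac12\int_{H^c}\varphi_i,
\qquad
e_{\rm al}(i,j)=\tfrac12\int\min(\varphi_i,\varphi_j)=\Phi\!\left(-\tfrac12\|\mu_i-\mu_j\|\right).
\tag{1}
$$

The last equality holds because each density is the smaller one exactly on the far side of the hyperplane bisecting the means. The pair's *excess* is $e_{\rm bal}-e_{\rm al}$. Comparing the integrands in (1) shows that it is nonnegative.

**Contributions.** (1) *An overlap identity* (Appendix B.1): the flooded pair's balanced error equals one half plus half the probability of a slab. (2) *A shorter proof of the full theorem* (Section 4, Appendices A and B): its only lemma concerns a two-class fit, its floor argument evaluates no bias and no one-sided error, and it treats deterministic and randomized policies together.

## 2 RELATED WORK

**The separation theorem.** The theorem, the four-class placement, the two streams, the two offline schedules and the split on whether $v$ is written early all belong to the source, whose proof is the only earlier one we know. The source also identifies the decisive sign: the pair's discriminant points against its displacement. The second half of its Lemma 25 uses that sign to compare normal tails at an arbitrary threshold (see also its Remark 10). We obtain the sign directly from the binary fit and replace the tail comparisons by an identity that also settles sharpness. Confronting a policy with two continuations of one prefix is the standard rent-or-buy argument (Karlin et al., 1988).

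**Separately trained heads.** Khademi Nori & Kim (2024) prove an infeasibility theorem for discriminative class-incremental learning. Khademi Nori & Wang (2026, Theorem 3.3) derive the centred rows of a Gaussian softmax head under a vanishing ridge. The slope formula in our Lemma 2 is the two-class, count-weighted form of that result and of the source's Lemma 7. Their Theorems 4.1 and 4.2 exhibit large cross-task errors, the first with two orthogonal two-class tasks. Those results concern one-sided errors at the fitted biases for a given task partition, and involve no online policy.

**Classical ingredients.** Gaussian classes with a common covariance have affine log-odds (see Efron, 1975), and a ridge centres softmax rows (see the appendix of Powers et al., 2017). Comparing two laws by realizing them on one probability space is the coupling method (Lindvall, 1992). We prove what we use of each.

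## 3 THE UNANCHORED WRITE

A *batch* $B$ consists of at least two distinct classes with positive integer multiplicities. Write $\pi_i>0$ for class $i$'s share of the total count.

**Definition 1 (Unanchored write, W3).** Writing $B$ gives its classes the limit, as $\lambda\downarrow0$, of the affine scores minimizing

$$
-\sum_{i\in B}\pi_i\int\varphi_i\,\log\frac{e^{h_i}}{\sum_{j\in B}e^{h_j}}
\;+\;\lambda\sum_{i\in B}\pi_i\|a_i\|^2 .
\tag{2}
$$

The objective leaves free a constant common to the batch's biases, which may be fixed by any convention. Scores outside $B$ do not change.

**Remark 1 (Corrections).** At any time, a policy may add an arbitrary constant to each score at no cost. These *corrections* include the source's log-count and batch-scalar offsets.

## 4 THE SEPARATION

In each round, classes may arrive, the policy may then write classes that have arrived, and queries are served last. The policy sees only the stream so far and its own coins. The stream is fixed before the coins are drawn. We keep the source's two hypotheses.

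**Assumption A1 (No revision).** Every write is unanchored, and no class is written twice.

**Assumption A2 (Costs).** A write costs $K>0$ plus $c\ge0$ per item. A query to an unwritten class costs $r>0$. A query to a written class costs $\ell>0$ times the sum of its excesses against the classes written in other batches. Pairs within one batch are free.

Let $\mathrm{OPT}$ be the offline optimum under the same rules.

**The two-phase family.** Fix $\gamma,s>0$, a vector $\delta$ with $\|\delta\|^2=\gamma$, and a unit vector $u\perp\delta$. Place four classes at

$$
\mu_k=0,\qquad \mu_v=\delta,\qquad \mu_w=\delta+su,\qquad \mu_p=-\delta .
\tag{3}
$$

In stage 1, $v$ and $w$ arrive and $v$ is queried $Q_1\ge1$ times. The *pure stream* ends there. The *composed stream* continues with stage 2, in which $k$ and $p$ arrive and $k$ is queried $Q_2\ge1$ times. Put

$$
K'=K+2c,\qquad \Xi=\tfrac12-\Phi(-\sqrt\gamma/2)>0,\qquad m=\min(r,\ell\,\Xi),
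$$

$$
R_{\rm comp}=\frac{K'+mQ_2}{rQ_1+K'},\qquad R_{\rm pure}=\frac{rQ_1}{K'} .
$$

**Theorem 1 (Absolute separation; Theorem 4 of the source).** *Under Assumptions A1 and A2, the following hold for every $\gamma,s>0$.*

***(a)*** *Suppose $\{v,w\}$ and $\{k,p\}$ are written as two batches. For all multiplicities and corrections, the excess of $(v,k)$ is strictly greater than $\Xi$. Its infimum over multiplicities is $\Xi$, however the corrections are chosen.*

***(b)*** *A deterministic policy that writes $v$ in stage 1 pays at least $R_{\rm comp}\cdot\mathrm{OPT}$ on the composed stream. One that does not pays at least $R_{\rm pure}\cdot\mathrm{OPT}$ on the pure stream. Every randomized policy pays, in expectation, at least half the corresponding bound on one of the two streams.*

***(c)*** *For all $C,D\ge0$ there are $Q_1,Q_2$, independent of the policy, such that every policy has expected cost above $C\cdot\mathrm{OPT}+D$ on one of the two streams. Hence no policy has a finite competitive ratio, even up to an additive constant, on any instance class containing the two-phase family at one placement.*

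*In words:* a policy that waits loses if the stream stops, and a policy that commits pays for every query of the flood.

*Proof idea (Appendices A and B).* In a two-class write, each slope points from the partner's mean to the class's own. The slope of $v$ is therefore orthogonal to $\delta$, and the slope of $k$ is a positive multiple of $\delta$. Translation by $\delta$ lowers $h_v-h_k$ by a positive constant, which gives (a). Writing $v$ in stage 1 forces the two batches of (a), whereas the optimum can wait and write $\{v,k\}$. This gives (b) and (c).

## 5 LIMITATIONS AND OUTLOOK

The theorem's scope is unchanged: it assumes population fits, the count-weighted ridge, and a charge on balanced error above the aligned baseline. The coupling explains why the balanced charge matters. It guarantees an error at $x$ or at $x+\delta$, but does not say which class suffers it. The source's general error formulas remain useful for its other results, and we do not revisit its scheduling or mixed-operator bounds.

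## AI USE STATEMENT

This note was written by an AI system. It relies on no experiment or numerical computation, and its proofs have not been machine-checked.

## GUIDE TO THE APPENDICES

Appendix A solves the two-class write and Appendix B proves the theorem. Neither imports a result from the works above. Table 1 compares the ingredients of the two proofs.

*Table 1: Dependency map. Numbers in the middle column are the source's.*

| Step | In the source | Here |
|---|---|---|
| Fitted scores | Multiclass gauge family, epi-convergence and bias formulas (Lemmas 6, 7) | One binary fit (Lemma 2) |
| Nonnegative excess | Bayes optimality (Lemma 14) | The same pointwise comparison, in (1) |
| Floor | Error ledger, gauge split, anchor confinement and two tail comparisons (Lemma 11, Proposition 13, Lemmas 22, 25) | Identity (5) |
| Sharpness | Limit of the closed-form error (equation 26, Appendix G.1) | Identity (5) again |
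| Online bounds | Deterministic and randomized proofs (Appendix G.4) | One expectation, (7) |

## A THE TWO-CLASS FIT

**Lemma 2 (A slope points away from its partner).** *Writing the batch $\{i,j\}$ gives $a_i=\pi_j(\mu_i-\mu_j)$.*

*Proof.* The cross-entropy in (2) depends only on the affine function $f=h_i-h_j$:

$$
L(f)=\int \pi_i\varphi_i\log(1+e^{-f})+\pi_j\varphi_j\log(1+e^{f}).
$$

At each point, the integrand's derivative in the value of $f$ is $(\pi_j\varphi_je^f-\pi_i\varphi_i)/(1+e^f)$. So the integrand is uniquely minimized at

$$
f^*=\log\frac{\pi_i\varphi_i}{\pi_j\varphi_j}.
$$

This function is affine, with slope $\mu_i-\mu_j$, and is therefore the unique affine minimizer of $L$.

Let $\theta=a_i-a_j$ be the slope of $f$. Since $\pi_i+\pi_j=1$,

$$
\pi_i\|a_i\|^2+\pi_j\|a_j\|^2=\pi_i\pi_j\|\theta\|^2+\|\pi_ia_i+\pi_ja_j\|^2 .
$$

For a given $f$, this is least exactly when the last term vanishes, that is, when $a_i=\pi_j\theta$. It remains to show that the minimizers of $L_\lambda(f)=L(f)+\lambda\pi_i\pi_j\|\theta\|^2$ tend to $f^*$.

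Take any sphere centred at $f^*$ in the $(d+1)$-dimensional space of affine functions. The function $L$ is finite and convex, hence continuous, so its minimum on the sphere exceeds $L(f^*)$. For all small $\lambda$, then, $L_\lambda$ is larger everywhere on the sphere than at the centre. Being convex, $L_\lambda$ attains its minimum, and does so only inside the sphere. The radius was arbitrary, so the minimizers tend to $f^*$ and $\theta\to\mu_i-\mu_j$. ∎

## B THE PROOF OF THEOREM 1

### B.1 THE FLOOR, BY TRANSLATION

*Proof of (a).* Let $\alpha,\beta\in(0,1)$ be the shares of $w$ and $p$ in their batches. By Lemma 2 and (3), $a_v=-\alpha su$ and $a_k=\beta\delta$. Let $f=h_v-h_k$, with any corrections included. Since $u\perp\delta$,

$$
f(x+\delta)=f(x)-\beta\gamma\qquad\text{for all }x.
\tag{4}
$$

Take $Z\sim N(0,I)$. Then $Z$ has the law of class $k$ and $Z+\delta$ has the law of class $v$, so

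$$
\begin{aligned}
2\,e_{\rm bal}(v,k)&=\Pr[f(Z)\ge0]+\Pr[f(Z+\delta)<0]\\
&=\Pr[f(Z)\ge0]+\Pr[f(Z)<\beta\gamma]\\
&=1+\Pr[\,0\le f(Z)<\beta\gamma\,].
\end{aligned}
\tag{5}
$$

The variable $f(Z)$ is normal with standard deviation $\|\alpha su+\beta\delta\|\ge\alpha s>0$. Whatever its mean, its density is everywhere positive and at most $1/(\alpha s)$. Hence

$$
\Xi\;<\;e_{\rm bal}(v,k)-e_{\rm al}(v,k)\;\le\;\Xi+\frac{\beta\gamma}{2\alpha s}.
$$

Give $k$ multiplicity $n$ and the other three classes multiplicity one. Then $\alpha=\frac12$ and $\beta=1/(n+1)$, so the upper bound tends to $\Xi$ as $n\to\infty$. ∎

### B.2 THE TWO STREAMS

*Proof of (b).* On the pure stream, an offline schedule can write $\{v,w\}$ before the first query. On the composed stream, it can rent through stage 1 and write $\{v,k\}$ when $k$ arrives. Each schedule writes a single batch at unit multiplicities and pays nothing afterwards. Thus

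$$
\mathrm{OPT}_{\rm pure}\le K',\qquad \mathrm{OPT}_{\rm comp}\le rQ_1+K'.
\tag{6}
$$

Run any policy with the same coins on both streams. They agree throughout stage 1, so the event $W$ that $v$ is written in stage 1 is the same in both runs. Let $q=\Pr[W]$.

Off $W$, the policy pays $rQ_1$ in rent on the pure stream.

On $W$, the batch containing $v$ must be $\{v,w\}$, since no other class has arrived, and it costs at least $K'$. By Assumption A1, the only batch that can later contain $k$ is $\{k,p\}$. Each stage-2 query therefore costs $r$ if $k$ is unwritten. If $k$ is written, it costs at least $\ell\,\Xi$, by (a) and because the excess of $(k,w)$ is nonnegative. So the composed stream costs at least $K'+mQ_2$.

All costs are nonnegative, and taking expectations gives

$$
\mathbb E[\mathrm{cost}_{\rm pure}]\ge(1-q)\,rQ_1,
\qquad
\mathbb E[\mathrm{cost}_{\rm comp}]\ge q\,(K'+mQ_2).
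\tag{7}
$$

By (6), the two ratios are at least $(1-q)R_{\rm pure}$ and $qR_{\rm comp}$. A deterministic policy has $q\in\{0,1\}$, and every policy has $\max(q,1-q)\ge\frac12$. ∎

*Proof of (c).* Since $r,m>0$, we can choose $Q_1$ and then $Q_2$ so that

$$
\tfrac12\,rQ_1>CK'+D,\qquad \tfrac12\,mQ_2>C(rQ_1+K')+D .
$$

Neither choice depends on the policy. By (6) and (7), the expected cost exceeds $C\cdot\mathrm{OPT}+D$ on the pure stream if $q\le\frac12$, and on the composed stream otherwise. ∎
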